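# An Optimal Method for Linearly Constrained Composite Problems with Non-convex Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing $f(x)+g(\bar Ax+\bar b)$ subject to $Ax+b=0$, where $f$ is $L$-smooth and $g$ is accessed through its proximal mapping. For convex Lipschitz $g$, Liu, Lin and Xu find a $(\delta,\varepsilon)$-KKT point with $O(\kappa L\Delta\varepsilon^{-2}\log\frac1{\delta\varepsilon})$ oracle calls. Here $\kappa$ is the condition number of the full-row-rank matrix $B=[\bar A;A]$ and $\Delta$ is the initial gap. We drop the convexity and the Lipschitz continuity of $g$ and show that, for small $\varepsilon$ and $\delta=\varepsilon$, the deterministic oracle complexity is
$$\Theta\big(\kappa\sqrt{L\rho_*}\,\Delta\varepsilon^{-2}\big),\qquad \rho_*=\min\{\rho_f+\rho_g\|B\|^2,\ \kappa^2L\},$$
where $\rho_f\in[0,L]$ and $\rho_g\in[0,\infty]$ are the weak convexity moduli of $f$ and $g$. For convex $g$, this improves their bound by the factor $\sqrt{L/\rho_f}\log\frac1{\delta\varepsilon}$. For arbitrary lower semicontinuous $g$, the optimal dependence on the condition number is $\kappa^2$. The upper bound also holds for rank-deficient homogeneous polyhedral problems.

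**Keywords.** oracle complexity, weak convexity, augmented Lagrangian, lower bounds

## 1. Introduction

We study first-order methods for
$$\min_{x\in\mathbb R^d}\ f(x)+g(\bar Ax+\bar b)\quad\text{s.t.}\quad Ax+b=0,\tag{P}$$
with $\bar A\in\mathbb R^{\bar n\times d}$ and $A\in\mathbb R^{n\times d}$. Put
$$B=[\bar A;A],\qquad c=[\bar b;b],\qquad h(y_1,y_2)=g(y_1)+\iota_{\{0\}}(y_2).$$
Then (P) minimizes $F(x)=f(x)+h(Bx+c)$, and we write $F^*=\inf F$. A function $\varphi$ is *$\rho$-weakly convex* if $\varphi+\frac\rho2\|\cdot\|^2$ is convex.

**Assumption 1.**

- (a) $\nabla f$ is $L$-Lipschitz, and $f$ is $\rho_f$-weakly convex with $\rho_f\in[0,L]$. The value $\rho_f=L$ is always valid.
- (b) $g$ is proper, lower semicontinuous and $\rho_g$-weakly convex with $\rho_g\in[0,\infty]$. The value $\rho_g=\infty$ imposes no convexity condition.
- (c) The initial point satisfies $F(x_0)-F^*\le\Delta<\infty$, and $\|B\|\le\bar\sigma$.

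We also fix one of two regularity conditions, each with a constant $\sigma\in(0,\bar\sigma]$ and a set $Z$. They correspond to the two cases in which Liu, Lin and Xu [1] establish near-optimality.

**Assumption 2.** $BB^\top\succeq\sigma^2I$. In this case $Z=\mathbb R^{\bar n+n}$.

**Assumption 3.** $c=0$, and $g$ is the support function of a nonempty polyhedron $Z_1$, so we take $\rho_g=0$. With $Z=Z_1\times\mathbb R^n$,
$$\sigma\,\mathrm{dist}\big(z,\{z''\in Z:B^\top z''=B^\top z'\}\big)\le\|B^\top(z-z')\|\qquad\forall z,z'\in Z.\tag{1.1}$$

Inequality (1.1) holds with $\sigma=\min\{1/\theta,\bar\sigma\}$, where $\theta$ is the Hoffman constant in [1, Corollary 3.8(b)]. In both cases we define
$$\kappa=\bar\sigma/\sigma,\qquad \rho_*=\min\{\rho_f+\rho_g\bar\sigma^2,\ \kappa^2L\}.$$

We use the oracle of [1]. On input $(x,y,z,\eta)$ with $\eta>0$, it returns
$$\nabla f(x),\ \bar Ax,\ Ax,\ \bar A^\top y,\ A^\top z,\ b,\ \bar b,\ \mathrm{prox}_{\eta g}(y),\ \mathrm{prox}_{\eta g}(\bar Ax+\bar b).$$
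Here $\mathrm{prox}_{\eta g}(y)$ is a global minimizer of $g+\frac1{2\eta}\|\cdot-y\|^2$, when one exists.

For convex Lipschitz $g$, the main result of [1] is the bound $O(\kappa L\Delta\varepsilon^{-2}\log\frac1{\delta\varepsilon})$, which is within a logarithm of the lower bound in [2]. Their method solves subproblems through the conjugate of $g$. It therefore does not apply to MCP, SCAD, $\ell_0$ penalties or rank constraints. Their bound also does not improve when $f$ is nearly convex. We determine how the complexity depends on the non-convexity of both terms.

### 1.1. Algorithm framework

To a triple $(x,y,\lambda)$ we attach the residuals
$$p=Bx+c-y,\qquad r=\nabla f(x)+B^\top\lambda,$$
which carry the same indices as the triple. We use the augmented Lagrangian
$$\mathcal L(x,y,\lambda)=f(x)+h(y)+\langle\lambda,p\rangle+\tfrac\beta2\|p\|^2,\qquad \beta=5000L/\sigma^2 .$$
Numerical constants are not optimized. Define
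$$y_\lambda(u)=\mathrm{prox}_{h/\beta}(Bu+c+\lambda/\beta),\qquad z_\lambda(u)=\lambda+\beta\big(Bu+c-y_\lambda(u)\big),$$
$$E_\lambda(u)=\min_y\mathcal L(u,y,\lambda)-f(u).$$
The minimum is attained at $y_\lambda(u)$ (see Lemma 3.1), and optimality gives $z_\lambda(u)\in\partial h(y_\lambda(u))$.

Call $\tau\in(0,\kappa^2L]$ *admissible* if $\tau\ge\rho_f+\rho_g\bar\sigma^2$. If such a $\tau$ exists, then $\rho_g\le L/\sigma^2=\beta/5000$.

A *step* from $(x,y,\lambda)$ with parameters $\tau\in(0,\kappa^2L]$ and $\omega>0$ uses one of two models:
$$q(u)=\begin{cases}f(x)+\langle\nabla f(x),u-x\rangle+L\|u-x\|^2&\text{(type I, for }\tau\ge L),\\ f(u)+2\tau\|u-x\|^2&\text{(type II, for admissible }\tau\le L).\end{cases}$$
Let $\Phi=q+E_\lambda$ and $\mathcal G(u)=\nabla q(u)+B^\top z_\lambda(u)$. The step finds $x^+$ with
$$\Phi(x^+)\le\Phi(x),\qquad\|\mathcal G(x^+)\|\le\omega,\tag{1.2}$$
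and sets $y^+=y_\lambda(x^+)$ and $\lambda^+=z_\lambda(x^+)$.

**Algorithm 1** (a proximal augmented Lagrangian method for (P)).

*Input:* $x_0$, $\varepsilon,\delta>0$, and a positive $\rho\in[\rho_*,\kappa^2L]$. Set
$$\mu=\min\{\rho,L\},\qquad\omega_i=2^{-i}\varepsilon/50,\qquad\tau_i=\min\{4^i\mu,L\}.$$

1. *Initialization.* Set $y_0=Bx_0+c$. Find $\lambda_0\in Z$ with $\|r_0\|^2\le\min_{z\in Z}\|\nabla f(x_0)+B^\top z\|^2+\omega_0^2$.
2. *Descent.* Take steps with parameters $(\rho,\omega_0)$, of type I if $\rho\ge L$ and of type II otherwise. Stop after the first step whose output satisfies
$$\|r\|\le12\omega_0,\qquad\beta\|p\|^2\le4\omega_0^2/\mu.\tag{1.3}$$
3. *Correction.* Let $I=\lceil\log_4(L/\mu)\rceil$. Under Assumption 3, increase $I$ to $\lceil\log_2\frac{\varepsilon}{L\delta}\rceil$ if that is larger. For $i=0,\dots,I-1$, take one type II step with parameters $(\tau_i,\omega_i)$ and with $f$ replaced by $f-\langle r,\cdot\rangle$. Here $r$ is the current residual for the original $f$.
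4. *Output.* Under Assumption 3, return $x$. Under Assumption 2, return $u\in x+\mathrm{range}(B^\top)$ with $\|Bu+c-y\|\le\sigma\delta$.

### 1.2. Contributions

Theorem 3.7 bounds the oracle complexity of Algorithm 1. The table gives the coefficient of $\Delta\varepsilon^{-2}$, up to absolute constants.

| Problem class | Bound in [1] | This paper |
|---|---|---|
| convex $g$, $\rho_f=L$ | $\kappa L\log\frac1{\delta\varepsilon}$ | $\kappa L$ |
| convex $g$, $0<\rho_f<L$ | $\kappa L\log\frac1{\delta\varepsilon}$ | $\kappa\sqrt{L\rho_f}$ |
| $0<\rho_g\bar\sigma^2\le\kappa^2L$ | not covered | $\kappa\sqrt{L(\rho_f+\rho_g\bar\sigma^2)}$ |
| arbitrary lower semicontinuous $g$ | not covered | $\kappa^2L$ |

Theorem 3.8 shows that, under Assumption 2, every entry of the last column is optimal among deterministic algorithms. It makes no linear-span assumption and allows every proximal step size.

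For a general smooth $f$, there are thus two thresholds. Non-convexity of $g$ does not change the order of the complexity while $\rho_g\le L/\bar\sigma^2$. The complexity then grows like $\sqrt{\rho_g}$, and it stops growing at $\rho_g=L/\sigma^2$.

### 1.3. Notations and definitions

We write $\iota_C$ for the indicator of $C$, $N_C$ for its normal cone, and $\partial$ for the Fréchet subdifferential. For a $\rho$-weakly convex $\varphi$, we have $\partial\varphi(y)=\partial(\varphi+\frac\rho2\|\cdot\|^2)(y)-\rho y$, so the rules of convex calculus apply. The notation $O(\cdot)$ hides only absolute constants in our results. We set
$$G_0=\|\nabla f(x_0)+B^\top\mathrm{proj}_Z(0)\|.$$

**Definition 1.1** ([1]). A point $x^*$ is an *$\varepsilon$-KKT point* of (P) if $\|Ax^*+b\|\le\varepsilon$ and
$$\|\nabla f(x^*)+\bar A^\top z_1+A^\top z_2\|\le\varepsilon$$
for some $z_1\in\partial g(\bar Ax^*+\bar b)$ and $z_2\in\mathbb R^n$. A *$(\delta,\varepsilon)$-KKT point* is a point within distance $\delta$ of an $\varepsilon$-KKT point.

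### 1.4. Organization

Section 2 discusses earlier work. Section 3 proves the upper bound and states the lower bound. Section 4 concludes, and Appendix A proves the lower bound.

## 2. Related work

**Convex regularizers.** Sun and Hong [4] studied the dependence on $\kappa$ for smooth consensus problems. The papers [2, 3] prove $\Omega(\kappa L\Delta\varepsilon^{-2})$ for linear-span methods, and [1, 3] give upper bounds within logarithms of it. Those lower bounds allow $\rho_f=L$, so they are consistent with our results.

For strongly convex $f$ and convex $g$, Zhu, Chen, Zhang and Wen [3] combine a dual proximal point method with accelerated gradient steps on a smoothed primal function. Our type II step has the same structure. Their result suggests the rate $\kappa\sqrt{L\rho_f}$, up to logarithms, for convex $g$ under Assumption 2. Their analysis uses duality and does not cover non-convex $g$.

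Without a rank condition, Li, Deng, Hu and Cui [9] obtain $O(\varepsilon^{-5/2})$ for convex Lipschitz $g$. Hamaguchi, Marumo and Takeda [10] prove an $\Omega(\varepsilon^{-2})$ proximal lower bound for $f+g$ with convex $g$, even under higher-order smoothness.

**Non-convex regularizers.** Analyses of ADMM use surjectivity to bound multiplier changes by primal changes. We take this idea, and the augmented Lagrangian as a potential, from Li and Pong [5], Gonçalves, Melo and Monteiro [6], and Boţ and Nguyen [7].

As evaluated in [2], the bound of [6] is $O(\kappa^2L^2\Delta\varepsilon^{-2})$. In the last row of the table, our main contribution is therefore the proof that $\kappa^2$ is necessary. Böhm and Wright [8] obtain $O(\varepsilon^{-3})$ for Lipschitz weakly convex $g$ by Moreau smoothing. We know of no earlier matching bounds in $(\kappa,\rho_f,\rho_g)$.

**Other ingredients.** The proximal method of multipliers is due to Rockafellar [19]. For unconstrained smooth problems, the rate $\sqrt{L\rho_f}\Delta\varepsilon^{-2}$ appears with a logarithm in [11] and without one in [12], and a lower bound is given in [13]. The geometric schedule in our correction phase is inspired by the accumulative regularization of [12]. Our subroutines are OGM-G [14] and restarted FISTA [15, 16]. The lower bound uses zero chains and resisting rotations as in [17], and the splitting of a chain into odd and even links as in [18].

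## 3. Convergence and complexity analysis of Algorithm 1

In Sections 3.1–3.3, Assumption 1 and one of Assumptions 2 and 3 hold.

### 3.1. Number of outer iterations

The first lemma collects the consequences of regularity.

**Lemma 3.1.**

(a) If $\lambda\in\partial h(y)$, then for every $x$ there is $\hat x$ with $\|\hat x-x\|\le\|p\|/\sigma$ and $\lambda\in\partial h(B\hat x+c)$. Moreover,
$$\mathcal L(x,y,\lambda)\ge F^*+\frac\beta4\|p\|^2-\frac{\|r\|^2}{4000L}.\tag{3.1}$$
Under Assumption 2, one can take $\hat x=x-B^\dagger p$, and (3.1) holds for all triples.

(b) The point $y_\lambda(u)$ exists. If $\lambda\in Z$, then $z=z_\lambda(u)$ lies in $Z$ and $\sigma\|z-\lambda\|\le\|B^\top(z-\lambda)\|$.

*Proof.* (a) Under Assumption 2, the point $\hat x=x-B^\dagger p$ satisfies $B\hat x+c=y$ and $\|\hat x-x\|\le\|p\|/\sigma$.

Under Assumption 3, $h$ is the support function of $Z$. Thus $\lambda\in\partial h(y)$ means that $\lambda$ maximizes $\langle\cdot,y\rangle$ over $Z$. Given $w\in B^\top Z$, use (1.1) to choose $z\in Z$ with $B^\top z=w$ and $\|z-\lambda\|\le\|w-B^\top\lambda\|/\sigma$. Then
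$$\langle w-B^\top\lambda,x\rangle=\langle z-\lambda,y+p\rangle\le\frac{\|p\|}\sigma\|w-B^\top\lambda\|.$$
Hence $B^\top\lambda$ minimizes $w\mapsto\frac{\|p\|}\sigma\|w-B^\top\lambda\|-\langle w,x\rangle$ over $B^\top Z$. The optimality condition gives $\hat x\in N_{B^\top Z}(B^\top\lambda)$ with $\|\hat x-x\|\le\|p\|/\sigma$. This inclusion says that $\lambda\in\partial h(B\hat x)$. Also, $h(B\hat x)=\langle\lambda,B\hat x\rangle$ and $h(y)=\langle\lambda,y\rangle$.

In both cases,
$$h(B\hat x+c)=h(y)+\langle\lambda,p\rangle+\langle B^\top\lambda,\hat x-x\rangle.$$
With $t=\|p\|/\sigma$, smoothness of $f$ gives
$$F^*\le F(\hat x)\le\mathcal L(x,y,\lambda)-\tfrac\beta2\|p\|^2+\|r\|t+\tfrac L2t^2.$$
Now (3.1) follows from $\|r\|t\le\frac{\|r\|^2}{4000L}+1000Lt^2$ and $\beta\|p\|^2=5000Lt^2$. Under Assumption 2, this derivation does not use $\lambda\in\partial h(y)$.

(b) Under Assumption 2, the lower semicontinuous function $\mathcal L(u,\cdot,\lambda)$ is coercive by (3.1), so it has a minimizer. The inequality follows from $BB^\top\succeq\sigma^2I$.

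Under Assumption 3, existence follows from convexity. We have $z\in Z$ and $Bu-(z-\lambda)/\beta=y_\lambda(u)\in N_Z(z)$. So $z$ maximizes $\langle B^\top z',u\rangle-\frac1{2\beta}\|z'-\lambda\|^2$ over $z'\in Z$. In particular, $z$ is the point nearest to $\lambda$ in $\{z'\in Z:B^\top z'=B^\top z\}$, and (1.1) applies. ∎

The next lemma controls both new residuals by the primal decrease.

**Lemma 3.2.** Consider a step with parameters $(\tau,\omega)$ from $(x,y,\lambda)$, where $y\in\mathrm{dom}\,h$ and $\lambda\in Z$. Put $\xi=x^+-x$, $\nu=\min\{\tau,L\}$, and
$$\Gamma=\Phi(x)-\Phi(x^+),\qquad D=\mathcal L(x,y,\lambda)-\mathcal L(x^+,y^+,\lambda),\qquad W=D+\omega^2/\nu.$$
Then $D\ge\Gamma\ge0$ and
$$\|r^+\|^2\le36\nu W,\qquad\beta\|p^+\|^2\le\frac W{36}+\frac{\|r\|^2}{1296L}.\tag{3.2}$$
For type II, also $D\ge2\tau\|\xi\|^2$. These statements remain true if a linear function is added to $f$.

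*Proof.* We have $\mathcal L(x,y,\lambda)\ge\Phi(x)$ and $\mathcal L(x^+,y^+,\lambda)=f(x^+)+E_\lambda(x^+)$. Hence
$$D\ge\Gamma+q(x^+)-f(x^+).$$
Let $s=\nabla f(x^+)-\nabla f(x)$.

*Type I.* Here $\nu=L$ and $D\ge\Gamma+\frac L2\|\xi\|^2$, so $\|s\|^2\le2LD$. Since $r^+=\mathcal G(x^+)+s-2L\xi$,
$$\|r^+\|^2\le2\omega^2+18L^2\|\xi\|^2\le36LW.$$

*Type II.* We first record a standard property of Moreau envelopes:
$$\tau\text{ admissible}\ \Longrightarrow\ E_\lambda\text{ is }2\tau\text{-weakly convex and }\beta\bar\sigma^2\text{-smooth, with }\nabla E_\lambda=B^\top z_\lambda.\tag{3.3}$$
Indeed, let $e(w)=\min_y\{h(y)+\frac\beta2\|w-y\|^2\}$. The function $\frac\beta2\|\cdot\|^2-e$ is a supremum of affine functions, so it is convex. Since $\beta\ge2\rho_g$, the quadratic form $\frac\beta2\|w-y\|^2+\rho_g\|w\|^2-\frac{\rho_g}2\|y\|^2$ is nonnegative. Thus $e+\rho_g\|\cdot\|^2$ is a partial minimum of a jointly convex function, and it is convex too. So $e$ is $\beta$-smooth and $2\rho_g$-weakly convex, with $\nabla e(w)=\beta(w-\mathrm{prox}_{h/\beta}(w))$. Finally, $E_\lambda(u)$ equals $e(Bu+c+\lambda/\beta)$ up to a constant, which gives (3.3).

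For a type II step, $\nu=\tau$, $D\ge\Gamma+2\tau\|\xi\|^2$ and $r^+=\mathcal G(x^+)-4\tau\xi$. Therefore
$$\|r^+\|^2\le2\omega^2+16\tau D\le36\tau W.$$
Write $\Phi=\varphi_1+\varphi_2$, where $\varphi_1=f+\frac\tau2\|\cdot-x\|^2$ is convex and $2L$-smooth, and $\varphi_2=E_\lambda+\frac{3\tau}2\|\cdot-x\|^2$ is $\tau$-strongly convex. The standard lower bounds for these two functions at $x^+$ give
$$\Gamma\ge-\omega\|\xi\|+\frac{\|s+\tau\xi\|^2}{4L}+\frac\tau2\|\xi\|^2\ge\frac{\|s+\tau\xi\|^2}{4L}-\frac{\omega^2}{2\tau}.$$
Hence $\|s\|^2\le8L\Gamma+4L\omega^2/\tau+2\tau^2\|\xi\|^2\le8LW$.

*Both types.* We have shown $\|r^+\|^2+\|s\|^2\le44LW$. Since $\lambda^+-\lambda=\beta p^+$ and $B^\top(\lambda^+-\lambda)=r^+-r-s$, Lemma 3.1(b) gives
$$\beta\|p^+\|^2\le\frac{\|r^+-r-s\|^2}{5000L}\le\frac{3(44LW+\|r\|^2)}{5000L}.$$
This implies (3.2). Lemma 3.1(b) concerns only $h$, $B$, $c$ and $\beta$, and we used only the smoothness and weak convexity of $f$. This proves the last assertion. ∎

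Index the triples of the descent phase by $k\ge0$, and let $W_k$ be the value of $W$ for the step from $k$ to $k+1$. If $\rho<L$, then $\rho_*\le\rho<\kappa^2L$, so $\rho$ is admissible and type II steps are allowed.

**Theorem 3.3.** The descent phase stops after $K\le1+3\mu\Delta/\omega_0^2$ steps, and
$$\sum_{k=0}^{K-1}W_k\le8\Delta+2\omega_0^2/\mu.$$

*Proof.* We first bound $r_0$. Let $z^*$ minimize $\|\nabla f(x_0)+B^\top z\|$ over $Z$, and put $v=\nabla f(x_0)+B^\top z^*$. Under Assumption 2, $Bv=0$. Under Assumption 3, $-Bv\in N_Z(z^*)$, so $h(-Bv)=-\langle z^*,Bv\rangle$, and $h$ is sublinear. In both cases,
$$h(B(x_0-v/L)+c)\le h(Bx_0+c)-\langle B^\top z^*,v\rangle/L.$$
Smoothness then gives $F(x_0-v/L)\le F(x_0)-\|v\|^2/(2L)$. Thus $\|r_0\|^2\le2L\Delta+\omega_0^2$.

Set $\bar W=\omega_0^2/\mu$ and $W_{-1}=\|r_0\|^2/(36L)\le\Delta+\bar W$. By (3.2),
$$\beta\|p_{k+1}\|^2\le(W_k+W_{k-1})/36\qquad(k\ge0).\tag{3.4}$$
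The values $\mathcal L_k=\mathcal L(x_k,y_k,\lambda_k)$ satisfy $\mathcal L_0=F(x_0)$ and
$$\mathcal L_{k+1}=\mathcal L_k-W_k+\bar W+\beta\|p_{k+1}\|^2.$$
Suppose $J\ge1$ steps have been taken, and let $S_J=\sum_{k=0}^{J-1}W_k$. By (3.1) and (3.2), $\mathcal L_J\ge F^*-W_{J-1}/36$. Summing the last display and using (3.4) gives
$$S_J\le\Delta+J\bar W+(2S_J+W_{-1})/36,\qquad\text{so}\qquad S_J\le2(\Delta+J\bar W).\tag{3.5}$$

If triple $k+1$ fails (1.3), then (3.2) and (3.4) give $W_k+(W_k+W_{k-1})/36>4\bar W$. If triples $1,\dots,J$ all fail, it follows that
$$4J\bar W<\tfrac{19}{18}S_J+\tfrac1{36}W_{-1}\le3(\Delta+J\bar W).$$
Hence $J<3\Delta/\bar W$. This bounds $K$, and (3.5) bounds the sum. ∎

When $\rho\ll L$, the infeasibility allowed by (1.3) is too large: moving to $\hat x$ could change $\nabla f$ by an amount of order $\varepsilon\sqrt{L/\rho}$. The correction phase reduces $p$ while changing $r$ only by $O(\varepsilon)$.

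**Theorem 3.4.** Correction step $i$ has $W\le9\omega_i^2/\tau_i$, where $W$ is computed with the modified function of that step. The output of Algorithm 1 is a $(\delta,\varepsilon)$-KKT point of (P).

*Proof.* Every $\tau_i$ that is used is admissible. Under Assumption 2 the phase is nonempty only if $\rho<L$, and under Assumption 3 we have $\tau_i\ge\mu\ge\rho_f$.

We show by induction that, after $i$ correction steps,
$$\lambda\in\partial h(y),\qquad\beta\|p\|^2\le4\omega_i^2/\tau_i.\tag{3.6}$$
The inclusion holds after every step, and the inequality for $i=0$ is (1.3).

Let $\tilde f=f-\langle r,\cdot\rangle$. Then $\nabla\tilde f(x)=-B^\top\lambda$, so the current residual for $\tilde f$ is zero. Weak convexity gives
$$\tilde f(x)-\tilde f(x^+)\le\langle\lambda,B\xi\rangle+\tfrac{\rho_f}2\|\xi\|^2,$$
$$h(y)-h(y^+)\le-\langle\lambda,y^+-y\rangle+\tfrac{\rho_g}2\|y^+-y\|^2.$$
Since $y^+-y=B\xi+p-p^+$, the terms containing $\lambda$ cancel in $D$. Also,
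$$\|y^+-y\|^2\le2\bar\sigma^2\|\xi\|^2+4\|p\|^2+4\|p^+\|^2.$$
Using $4\rho_g\le\beta$ and Lemma 3.2, we obtain
$$\begin{aligned}D&\le(\tfrac{\rho_f}2+\rho_g\bar\sigma^2)\|\xi\|^2+(\tfrac\beta2+2\rho_g)\|p\|^2-(\tfrac\beta2-2\rho_g)\|p^+\|^2\\&\le\tau_i\|\xi\|^2+\beta\|p\|^2\le\tfrac12D+\beta\|p\|^2.\end{aligned}$$
So $D\le8\omega_i^2/\tau_i$ and $W\le9\omega_i^2/\tau_i$.

The new residual for $\tilde f$ is $r^+-r$, where $r^+$ is the new residual for $f$. Applying (3.2) to $\tilde f$ yields
$$\|r^+-r\|\le18\omega_i,\qquad\beta\|p^+\|^2\le\frac{\omega_i^2}{4\tau_i}\le\frac{4\omega_{i+1}^2}{\tau_{i+1}}.$$
This proves (3.6).

Since $\tau_I=L$, the final triple satisfies
$$\|r\|\le12\omega_0+18\sum_{i\ge0}\omega_i=48\omega_0,\qquad\frac{\|p\|}\sigma\le\frac{\omega_I}{35L}.$$
The point $\hat x$ of Lemma 3.1(a) has $\lambda\in\partial h(B\hat x+c)$, so it is feasible. Moreover, $\|\nabla f(\hat x)+B^\top\lambda\|\le\|r\|+L\|p\|/\sigma\le\varepsilon$. Thus $\hat x$ is an $\varepsilon$-KKT point.

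Under Assumption 3, the choice of $I$ gives $\omega_I\le L\delta$, so $\|x-\hat x\|\le\delta$. Under Assumption 2, $u-\hat x\in\mathrm{range}(B^\top)$, so $\|u-\hat x\|\le\|Bu+c-y\|/\sigma\le\delta$. ∎

### 3.2. Number of inner iterations for finding $x^+$ satisfying (1.2)

We use the following result of Kim and Fessler [14, Theorem 6.1]. If $\varphi$ is convex, $\ell$-smooth and bounded below, then $j\ge1$ iterations of OGM-G from $u$, each using one gradient, produce $u^+$ with
$$\|\nabla\varphi(u^+)\|^2\le\frac{4\ell\,(\varphi(u)-\inf\varphi)}{(j+1)^2}.\tag{3.7}$$

**Algorithm 2** (inner solver). Set $\ell=2\beta\bar\sigma^2=10^4\kappa^2L$ and $u=x$. While $\|\mathcal G(u)\|>\omega$, perform a *round*, which replaces $u$ by the following point $u^+$.

- If $\tau$ is admissible, $u^+$ is the result of $\lceil\sqrt{2\ell/\tau}\rceil$ iterations of OGM-G on $\varphi=\Phi+2\tau\|\cdot-u\|^2$, started at $u$.
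- Otherwise, $u^+=u-\mathcal G(u)/\ell$.

Return $x^+=u$.

In Algorithm 1, the second case occurs only for $\tau=\kappa^2L$. The next theorem charges the inner work to the decrease actually achieved, which is what avoids a logarithmic factor.

**Theorem 3.5.** In every step of Algorithm 1, Algorithm 2 terminates, its output satisfies (1.2), and it uses $O(\kappa\sqrt{L\tau}\,W/\omega^2)$ oracle calls.

*Proof.* We first check that $\Phi$ is bounded below. It is strongly convex for type II, and for type I under Assumption 3. For type I under Assumption 2, (3.1) gives
$$\Phi(u)\ge F^*-\frac{(\|r\|+L\|u-x\|)^2}{4000L}+\frac L2\|u-x\|^2,$$
and the right side is bounded below.

Suppose $\tau$ is admissible. The model $q$ is convex and $5L$-smooth. By (3.3), $\nabla\Phi=\mathcal G$, and $\varphi$ is $2\tau$-strongly convex and $\ell$-smooth. Let $H=\varphi(u)-\min\varphi$. By (3.7), $\|\nabla\varphi(u^+)\|^2\le2\tau H$. Strong convexity then gives
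$$\varphi(u^+)-\min\varphi\le\frac{\|\nabla\varphi(u^+)\|^2}{4\tau}\le\frac H2.$$
Consequently,
$$\Phi(u)-\Phi(u^+)\ge\frac H2+2\tau\|u^+-u\|^2\ge\frac{\|\nabla\varphi(u^+)\|^2}{4\tau}+2\tau\|u^+-u\|^2\ge\frac{\|\mathcal G(u^+)\|^2}{12\tau}.$$
The last inequality is Cauchy–Schwarz applied to $\mathcal G(u^+)=\nabla\varphi(u^+)-4\tau(u^+-u)$.

Suppose $\tau=\kappa^2L$ is not admissible. Freezing $y=y_\lambda(u)$ in the definition of $E_\lambda$ gives an $\ell$-smooth majorant of $\Phi$. It agrees with $\Phi$ at $u$ and has gradient $\mathcal G(u)$ there. Thus $\Phi(u)-\Phi(u^+)\ge\|\mathcal G(u)\|^2/(2\ell)$, with $\ell=10^4\tau$.

In both cases no round increases $\Phi$, and every round except possibly the last decreases it by $\Omega(\omega^2/\tau)$. So the loop terminates after $O(1+\tau\Gamma/\omega^2)$ rounds. This is $O(\tau W/\omega^2)$, because $\Gamma\le D$ and $\nu\le\tau$. Evaluating $\mathcal G$ costs $O(1)$ calls, so each round costs $O(\kappa\sqrt{L/\tau})$ calls. ∎

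**Lemma 3.6.** The initialization and output phases can be carried out with $O\big(\kappa\log(2+\frac{G_0}\varepsilon+\frac\varepsilon{L\delta})\big)$ oracle calls.

*Proof.* The two phases approximately minimize, respectively,
$$\psi(z)=\tfrac12\|\nabla f(x_0)+B^\top z\|^2\ \text{ over }Z,\qquad\psi(u)=\tfrac12\|Bu+c-y\|^2\ \text{ over }\mathbb R^d.$$
Both functions are convex and $\bar\sigma^2$-smooth, and both satisfy $\psi-\psi^*\ge\frac{\sigma^2}2\mathrm{dist}^2(\cdot,\arg\min\psi)$ on their feasible sets. For the first, combine $\psi(z)-\psi^*\ge\frac12\|B^\top(z-z^*)\|^2$ with Assumption 2 or (1.1). For the second, use Assumption 2. Under Assumption 3, projections are available through $\mathrm{proj}_Z(z)=z-\mathrm{prox}_h(z)$.

By [15, Theorem 4.4], $j$ FISTA iterations from a point at distance $t$ from the solution set leave a gap of at most $2\bar\sigma^2t^2/(j+1)^2$. So each restart of $\lceil3\kappa\rceil$ iterations halves the gap.

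Start at $\mathrm{proj}_Z(0)$ and at $x$, respectively. The initial gaps are at most $G_0^2/2$ and $\sigma^2\varepsilon^2/(2L^2)$, and the target gaps are $\omega_0^2/2$ and $\sigma^2\delta^2/2$. In the second problem, all iterates stay in $x+\mathrm{range}(B^\top)$. ∎

### 3.3. Total number of oracle calls

**Theorem 3.7 (upper bound).** Suppose Assumption 1 and either Assumption 2 or Assumption 3 hold. For all $\varepsilon,\delta>0$ and every positive $\rho\in[\rho_*,\kappa^2L]$, Algorithm 1 returns a $(\delta,\varepsilon)$-KKT point of (P) after
$$O\left(\kappa\sqrt{L\rho}\left(\frac\Delta{\varepsilon^2}+\frac1{\min\{\rho,L\}}\right)+\kappa\log\left(2+\frac{G_0}\varepsilon+\frac\varepsilon{L\delta}\right)\right)\tag{3.8}$$
oracle calls. Under Assumption 2 with $\rho\ge L$, it evaluates $\nabla f$ only $O(1+L\Delta\varepsilon^{-2})$ times.

*Proof.* Correctness is Theorem 3.4. By Theorems 3.3 and 3.5, the descent phase costs $O(\kappa\sqrt{L\rho}(\Delta/\varepsilon^2+1/\mu))$ calls.

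By Theorems 3.4 and 3.5, correction step $i$ costs $O(\kappa\sqrt{L/\tau_i})$ calls. The steps with $\tau_i<L$ give a geometric sum of order $\kappa\sqrt{L/\mu}\le\kappa\sqrt{L\rho}/\mu$. There are $O(\log(2+\frac\varepsilon{L\delta}))$ steps with $\tau_i=L$, each costing $O(\kappa)$. Lemma 3.6 covers the other two phases.

Under Assumption 2 with $\rho\ge L$, there are no correction steps and all descent steps have type I. So $\nabla f$ is needed only at $x_0,\dots,x_K$. ∎

**Remark 3.1.** For convex $g$, the choice $\rho=L$ is always valid. It turns the multiplicative logarithm of [1, Corollary 3.8(a),(b)] into an additive one. For $\rho_f>0$, the choice $\rho=\rho_f$ gains a further factor $\sqrt{L/\rho_f}$ in the leading term. If $f$ and $g$ are both convex and $\varepsilon^2\le L\Delta$, the choice $\rho=\varepsilon^2/\Delta$ gives the leading term $\kappa\sqrt{L\Delta}/\varepsilon$.

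### 3.4. A lower bound matching the oracle complexity

**Theorem 3.8 (lower bound).** Fix $L,\bar\sigma,\Delta>0$, $\kappa\ge1$, $\rho_f\in[0,L]$ and $\rho_g\in[0,\infty]$ with $\rho_*>0$. Let
$$0<864\,\varepsilon^2\le\rho_*\Delta,\qquad 0\le\delta\le\tfrac12\sqrt{\Delta/\rho_*}.$$
Consider any deterministic algorithm that makes at most
$$\frac{\kappa\sqrt{L\rho_*}\,\Delta}{1250\,\varepsilon^2}$$
oracle calls. There is an instance satisfying Assumptions 1 and 2 with these parameters, with $x_0=0$ and $G_0\le5\varepsilon$, on which its output is not a $(\delta,\varepsilon)$-KKT point.

In this instance $g$ is bounded below, so every $\eta>0$ may be queried. If $\rho_g\bar\sigma^2\ge\rho_*/2$, the conclusion holds even when $f$ and $B$ are revealed in advance and only proximal calls are counted.

The proof is in Appendix A.

**Remark 3.2.** Take $\rho=\rho_*$ and $\varepsilon^2\le\min\{\rho_*,L\}\Delta$. Then (3.8) is $O(\kappa\sqrt{L\rho_*}\Delta\varepsilon^{-2})$ whenever its logarithm is $O(\sqrt{L\rho_*}\Delta\varepsilon^{-2})$. In particular, let $\delta$ be a fixed positive power of $\varepsilon$ and let $G_0$ be bounded. Then Theorems 3.7 and 3.8 match up to an absolute constant for all sufficiently small $\varepsilon$.

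## 4. Conclusion

Under full row rank, the deterministic oracle complexity of (P) has order $\kappa\sqrt{L\rho_*}\Delta\varepsilon^{-2}$, from nearly convex problems to arbitrary lower semicontinuous regularizers. Our method needs $L$, $\sigma$, $\bar\sigma$ and bounds on the weak convexity moduli. We have not treated randomized lower bounds, or the rank-deficient polyhedral case with $c\ne0$ considered in [1, Corollary 3.8(c)].

## Appendix A. Proof of the lower bound

### A.1. A hard instance

Fix $\kappa\ge1$, $\gamma\in(0,\kappa^2/8]$ and an integer $T\ge1$. Set
$$m=\lfloor\kappa/\sqrt\gamma\rfloor\ge2,\qquad N=2mT,\qquad\alpha=3m/\kappa,$$
so that $\alpha^2\gamma\le9$. Choose $P$ large enough that
$$P>1+\alpha\Big(\gamma(\alpha+1)+\sqrt{\gamma(2P+1)}\Big),\tag{A.1}$$
and let $R=\gamma PT+2\gamma^3+1$.

Split $\zeta\in\mathbb R^N$ into consecutive blocks $\zeta^1,\dots,\zeta^T\in\mathbb R^{2m}$. Denote the first and last entries of block $j$ by $s_j=\zeta^j_1$ and $t_j=\zeta^j_{2m}$, and put $t_0=1$ and $s_{T+1}=0$. Define the weights
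$$a=(1,m^{-1/2},\dots,m^{-1/2},1)\in\mathbb R^{2m}.$$
They satisfy $\|a\|\le2$ and $\sum_ia_i^{-2}\le2m^2$. For $1\le i<2m$, we say that *link $i$* holds in block $j$ if $\zeta^j_i/a_i=\zeta^j_{i+1}/a_{i+1}$. Let
$$\begin{aligned}C_1&=\{\zeta:\text{all even links hold, and }0\le s_j\le P,\ 0\le t_j\le1\text{ for all }j\},\\C_2&=\{\zeta:\text{all odd links hold}\},\\Q(\zeta)&=-\gamma\textstyle\sum_{j=1}^Tt_{j-1}s_j .\end{aligned}$$

The variable is $x=(u,v,w)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$. We take $\bar b=0$ and
$$\bar Ax=(y_1,y_2,y_3)=(u,\ v/\kappa,\ w/\kappa).$$
No equality constraint is needed, although one can be imposed on an extra dummy variable. Let
$$C=\{(y_1,y_2):y_1+y_2\in C_1,\ y_1-y_2\in C_2\}.$$

**Definition A.1.** Instance $\mathcal P_f$ is given by
$$\hat f=\tfrac12\|v\|^2+\tfrac12w^2+Q(u+v/\kappa),\qquad\hat g=\iota_C(y_1,y_2).$$
Instance $\mathcal P_g$ is given by
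$$\hat f=\tfrac12\|v\|^2+\tfrac12w^2,\qquad\hat g=\iota_C(y_1,y_2)+\max\{Q(y_1+y_2)-2\gamma y_3^2,\ -R\}.$$

Once $t_{j-1}=1$, the term $Q$ pushes $s_j$ upward, and this push must cross $2m-1$ links before the bound $t_j\le1$ can balance it. The variable $y_3$ prevents a large proximal step from skipping ahead.

The Hessian of $Q$ has norm at most $\gamma$. In $\mathcal P_f$, therefore, $\hat f$ is $(1+2\gamma)$-smooth and $2\gamma$-weakly convex, and $\hat g$ is convex. In $\mathcal P_g$, $\hat f$ is convex and $1$-smooth, and $\hat g$ is $4\gamma$-weakly convex. In both instances $\hat g\ge-R$ and $\|\nabla\hat f(0)\|\le\sqrt2\gamma$.

### A.2. Properties of the instance

**Lemma A.2.** In both instances, $F(0)-F^*\le6\gamma T$. At every $(\gamma/3)$-KKT point, the vector $\zeta=u+v/\kappa$ has $t_j=1$ for all $j$.

*Proof.* Let $x\in\mathrm{dom}\,F$, $\zeta=u+v/\kappa$, $\zeta'=u-v/\kappa$ and $V_j=\|v^j\|$. Even links hold for $\zeta$, and odd links hold for $\zeta'$. Telescoping along block $j$ gives, for every $i$,
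$$|\zeta^j_i/a_i-t_j|\le\sum_{l=1}^{2m}\frac{|(\zeta-\zeta')^j_l|}{a_l}\le\sqrt2\,m\cdot\frac{2V_j}\kappa\le\alpha V_j.$$
Hence
$$s_j\le1+\alpha V_j,\qquad\|u^j\|\le2+(2\alpha+1)V_j.\tag{A.2}$$
Since $\frac12w^2\ge2\gamma w^2/\kappa^2$, in both instances
$$F(x)\ge\sum_j\big(\tfrac12V_j^2-\gamma-\gamma\alpha V_j\big)\ge-T\big(\gamma+\tfrac12\gamma^2\alpha^2\big)\ge-6\gamma T.$$
As $F(0)=0$, the first claim follows.

Now let $x$ be a $(\gamma/3)$-KKT point. In $\mathcal P_g$, a subgradient of the maximum equals $\theta\in[0,1]$ times the gradient of its first argument. The $w$-component of the KKT residual is then $w(1-4\gamma\theta/\kappa^2)$, so $|y_3|\le|w|\le\gamma$. Thus $Q(\zeta)-2\gamma y_3^2>-R$, and $\theta=1$.

In both instances, it follows that $\Psi(u,v)=\frac12\|v\|^2+Q(u+v/\kappa)$ satisfies
$$\langle\nabla\Psi(u,v),\xi\rangle\ge-\tfrac\gamma3\|\xi\|\tag{A.3}$$
for every feasible direction $\xi$ of the set $\{(u,v):(u,v/\kappa)\in C\}$.

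First take $\xi=-(u^j,v^j)$ on block $j$, and zero elsewhere. This direction is feasible because $C_1$ and $C_2$ are products over blocks of convex sets containing zero. We have
$$\langle\nabla\Psi,\xi\rangle=-V_j^2+\gamma(t_{j-1}s_j+t_js_{j+1})\le-V_j^2+2\gamma P.$$
By (A.2) and (A.3), $V_j^2\le\gamma(2P+1)+\gamma(\alpha+1)V_j$. Hence $V_j\le\gamma(\alpha+1)+\sqrt{\gamma(2P+1)}$. Then (A.1) and (A.2) give $s_j<P$.

Next suppose $t_{j-1}=1$ and $t_j<1$. Take $\xi$ equal to $a$ on block $j$ of $u$, and zero elsewhere. It preserves all required links, and it is feasible because $s_j<P$ and $t_j<1$. But $\|\xi\|\le2$ and
$$\langle\nabla\Psi,\xi\rangle=-\gamma(t_{j-1}+s_{j+1})\le-\gamma,$$
contradicting (A.3). Induction from $t_0=1$ completes the proof. ∎

Let $\mathcal S_k\subset\mathbb R^N$ be the set of vectors supported on the first $k$ coordinates, with $\mathcal S_0=\{0\}$.

**Lemma A.3.** Let $0\le k<N$. Then $\nabla Q(\mathcal S_k)\subset\mathcal S_{k+1}$. In both instances and for every $\eta>0$, if $\bar y_1,\bar y_2\in\mathcal S_k$, then every minimizer $y$ of $\hat g+\frac1{2\eta}\|\cdot-\bar y\|^2$ has $y_1,y_2\in\mathcal S_{k+1}$.

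*Proof.* Both $C_1$ and $Q$ separate over the coordinate groups $\{1\},\{2,3\},\{4,5\},\dots,\{N\}$. The set $C_2$ separates over $\{1,2\},\{3,4\},\dots$. On every group except $\{1\}$, the corresponding term of $Q$ has zero gradient at zero. This proves the first claim.

For the second, we show that $(y_1,y_2)$ is a stationary point of
$$\iota_C(y_1,y_2)+\eta'Q(y_1+y_2)+\tfrac12\|(y_1,y_2)-(\bar y_1,\bar y_2)\|^2\tag{A.4}$$
for some $\eta'\in[0,\frac1{4\gamma}]$. In $\mathcal P_f$, take $\eta'=0$. In $\mathcal P_g$, first-order optimality gives stationarity with $\eta'=\eta\theta$ for some $\theta\in[0,1]$, together with
$$(1-4\gamma\eta')y_3=\bar y_3.$$

- Suppose $y_3\ne0$. Since $\hat g$ is even in $y_3$, global optimality gives $y_3\bar y_3\ge0$. Hence $4\gamma\eta'\le1$.
- Suppose $y_3=0$. Since $Q>-R$ on $C_1$, only the first argument of the maximum is active nearby. Second-order optimality in $y_3$ gives $4\gamma\eta\le1$, so again $4\gamma\eta'\le1$.

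In the variables $\zeta=y_1+y_2$ and $\zeta'=y_1-y_2$, the function (A.4) equals
$$\iota_{C_1}(\zeta)+\eta'Q(\zeta)+\tfrac14\|\zeta-\bar\zeta\|^2+\iota_{C_2}(\zeta')+\tfrac14\|\zeta'-\bar\zeta'\|^2,$$
where $\bar\zeta,\bar\zeta'\in\mathcal S_k$. It is strongly convex because $\eta'\gamma\le\frac14$, and it separates over the groups above. On any group other than $\{1\}$ whose indices all exceed $k$, zero is stationary and hence is the unique solution. Thus $\zeta,\zeta'\in\mathcal S_{k+1}$. ∎

### A.3. Proof of Theorem 3.8

*Rotation.* Let $N'=3N+2$, and let $U\in\mathbb R^{N'\times N}$ have orthonormal columns. Lift either instance to $u,v\in\mathbb R^{N'}$, keeping the formula for $\bar A$. Define $f_U$ by replacing $Q(\cdot)$ with $Q(U^\top\cdot)$ in $\hat f$, and put
$$g_U(y)=\hat g(U^\top y_1,U^\top y_2,y_3).$$
The bounds on smoothness, weak convexity, the initial gap and the initial gradient are unchanged. If $(u,v,w)$ is a $(\gamma/3)$-KKT point of the lifted instance, then $(U^\top u,U^\top v,w)$ is one of the original instance. This follows by multiplying the first two blocks of the residual by $U^\top$.

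Fix a selection of $\mathrm{prox}_{\eta\hat g}$, and write $\hat y=\mathrm{prox}_{\eta\hat g}(U^\top y_1,U^\top y_2,y_3)$. Then
$$\big(y_1+U(\hat y_1-U^\top y_1),\ \ y_2+U(\hat y_2-U^\top y_2),\ \ \hat y_3\big)\tag{A.5}$$
is a proximal point of $\eta g_U$ at $y$.

*Resisting oracle.* Consider a deterministic algorithm making at most $mT$ calls. A query $(x,y)$ contains four vectors in $\mathbb R^{N'}$. At call $k$, choose column $k$ of $U$ orthogonal to the earlier columns and to all vectors in the first $k$ queries. After the algorithm stops, choose the remaining orthonormal columns orthogonal to all queried vectors and to the two vector blocks of the output. This is possible because $N'=N+4mT+2$.

For the resulting $U$, the matrix $U^\top$ maps the vectors of query $k$, and the vector blocks of $\bar Ax$ for that query, into $\mathcal S_{k-1}$. By Lemma A.3 and (A.5), answer $k$ depends only on the first $k$ columns. So the construction is consistent with one fixed instance.

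For the output $(u,v,w)$, we have $U^\top(u+v/\kappa)\in\mathcal S_{mT}$. Its entries $t_j$ therefore vanish for all $j>T/2$. By Lemma A.2, every $(\gamma/3)$-KKT point $x^*$ satisfies
$$\|x-x^*\|^2\ge\tfrac12\|(u-u^*)+(v-v^*)/\kappa\|^2\ge T/4.\tag{A.6}$$
In $\mathcal P_g$, neither $f_U$ nor $\bar A$ depends on $U$, so only proximal calls need to be counted.

*Scaling.* Set
$$\gamma=\frac{\rho_*}{8L}\le\frac{\kappa^2}8,\qquad\Lambda=\frac{48\varepsilon}{\rho_*},\qquad T=\left\lfloor\frac{\rho_*\Delta}{864\varepsilon^2}\right\rfloor\ge\frac{\rho_*\Delta}{1728\varepsilon^2}.$$
Multiply $\bar A$ by $\bar\sigma$, so that its singular values are $\bar\sigma$ and $\bar\sigma/\kappa$. Define
$$f(x)=\tfrac L2\Lambda^2f_U(x/\Lambda),\qquad g(y)=\tfrac L2\Lambda^2g_U\big(y/(\bar\sigma\Lambda)\big).$$
Oracle calls for this instance correspond one-to-one to calls for the unscaled instance. We choose between the two instances as follows.

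- If $\rho_g\bar\sigma^2\ge\rho_*/2$, use $\mathcal P_g$. Then $f$ is convex and $L$-smooth, and $g$ is weakly convex with modulus $2\gamma L/\bar\sigma^2=\rho_*/(4\bar\sigma^2)\le\rho_g$.
- Otherwise $\rho_f\ge\rho_*/2$, so $\gamma\le\frac14$, and we use $\mathcal P_f$. Then $g$ is convex, and $f$ is $L$-smooth and weakly convex with modulus $\gamma L=\rho_*/8\le\rho_f$.

KKT residuals are multiplied by $L\Lambda/2$, and $(L\Lambda/2)(\gamma/3)=\varepsilon$. Likewise, $G_0\le3\sqrt2\,\varepsilon\le5\varepsilon$. The initial gap is at most
$$\tfrac L2\Lambda^2\cdot6\gamma T=864\varepsilon^2T/\rho_*\le\Delta.$$

By (A.6), after at most $mT$ calls the distance from the output to every $\varepsilon$-KKT point is at least
$$\frac{\Lambda\sqrt T}2\ge\sqrt{\frac\Delta{3\rho_*}}>\delta.$$
Finally, $m\ge\kappa/(2\sqrt\gamma)=\kappa\sqrt{2L/\rho_*}$, so
$$mT\ge\frac{\sqrt2\,\kappa\sqrt{L\rho_*}\,\Delta}{1728\,\varepsilon^2}\ge\frac{\kappa\sqrt{L\rho_*}\,\Delta}{1250\,\varepsilon^2}.$$
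This proves Theorem 3.8. ∎
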